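# A Short Analysis of Monitoring for Negative Feedback Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online service that receives an abuse report can accept it, reject it, or pay to have it tested. Sandler and Muthukrishnan introduced Adaptive Probabilistic Testing (APT) to make this choice. Their main result says that APT respects its error budgets against every user and makes at most $4\,\mathrm{OPT}+o(N)$ expected tests on $N$ flags from a user who errs independently at a fixed rate.

We give a short proof of a stronger statement about the same algorithm:

- The error guarantee follows from a one-step identity for the unspent budget.
- The same identity, with one potential function, bounds the expected number of tests by $\mathrm{OPT}+O(N/\log N)$. This replaces the factor 4 by 1 and answers a question left open in their paper.

The proof uses only conditional expectation and the inequality $\ln y\le y-1$.

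**Keywords:** Negative Feedback Systems, Probabilistic Analysis, Potential Functions

## 1. INTRODUCTION

Services that host user content depend on their readers to flag abuse. Some flags are mistaken or malicious, and checking all of them by hand is expensive. A good monitoring rule should therefore be safe whatever the reporter does, and cheap when the reporter behaves consistently.

The APT algorithm of Sandler and Muthukrishnan [6] meets both goals with a few lines of code. Its analysis is considerably longer, and it loses a constant factor that does not appear in their experiments. This paper shortens the analysis and removes the loss.

### 1.1 The Formulation

We use the model of [6]. A user submits $N$ flags. Put $x_i=1$ if flag $i$ is false and $x_i=0$ if it is true. The user may choose $x_i$ at random and in response to the whole past, but does so before the algorithm tosses its coin for that flag. The algorithm accepts, rejects or tests the flag, and only a test reveals $x_i$.

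Accepting a false flag is a *false positive*, and rejecting a true flag is a *false negative*. Given $\varepsilon_1,\varepsilon_2\in[0,1]$, an algorithm *meets the budgets* if it makes, in expectation, at most $\varepsilon_1N$ false positives and at most $\varepsilon_2N$ false negatives.

The *standard user* $\mathrm{STD}(p)$ makes each flag false independently with probability $p$. We write $q=1-p$. For this user, let $T$ be the expected number of tests made by APT. Let $\mathrm{OPT}$ be the least expected number of tests made by an algorithm that knows $p$ and $N$ and meets the budgets against $\mathrm{STD}(p)$.

### 1.2 Our Contributions

**MAIN THEOREM.** *APT has the following properties.*

- *[Adversarial Users] It meets the budgets for every user and every $N$.*
- *[Standard Users] For fixed $p,\varepsilon_1,\varepsilon_2$,*
$$T\le \mathrm{OPT}+O(N/\log N).$$
*Here we assume $\varepsilon_1>0$ if $p=0$, and $\varepsilon_2>0$ if $p=1$.*

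The endpoint assumption is also needed for the original statement. If $p=\varepsilon_1=0$, then $\mathrm{OPT}=0$, while APT never accepts and so makes at least $(1-\varepsilon_2)N$ expected tests.

The first property is Theorem 3.3 of [6]. The second improves both the bound $4\,\mathrm{OPT}+o(N)$ announced in the introduction of [6] and the bound $4\,\mathrm{OPT}+2\max(\varepsilon_1,\varepsilon_2)N+o(N)$ in its Theorem 3.5. Whether $\mathrm{OPT}+o(N)$ holds is the first open question in its Section 5.

Section 3 contains the entire proof. The appendices treat two side matters. Appendix A recovers the finer one-sided rates of [6, Theorem 3.4]. Appendix B considers a single budget shared by both kinds of error, as the informal summary in [6] might be read.

### 1.3 Related Work and Technical Overview

The only earlier proof we know is the original one [6]. For errors, it estimates conditional hitting times between detected false flags. For tests, it sets up a renewal recurrence, bounds products and sums by integrals, and runs separate inductions for $p\le\varepsilon$ and $p>\varepsilon$. It then compares APT with its two one-sided components. We keep the model, the algorithm, the observation that a detection resets the testing probability, and the easy lower bound on OPT from [6]. Everything we use is proved below.

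The one-sided problem has a precursor in industrial inspection. Dodge [1] studied continuous sampling for independent defects, and Wald and Wolfowitz [7] guaranteed outgoing quality without that assumption. A recent accept, reject or verify scheme with control of both error types is that of Kiyani et al. [3].

Our two tools are also classical. Lemma 3.1 is the unbiasedness of inverse-probability weighting, as in Horvitz and Thompson [2], applied to one step. Summing the drift of a function of the state is the Lyapunov method, in which logarithmic test functions are customary near a critical point [4, 5].

What we add is the choice of state and potential. We merge the two unspent budgets into one number $w$, whose drift is the testing probability minus a constant, and we follow $w\ln(M/w)$ for a suitable $M$. One calculation then covers both components of APT and every $p\in(0,1)$.

## 2. ALGORITHM AND INTUITION

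The *test-accept* rule of [6] keeps an estimate $L$ of its false positives, initially zero. It tests flag $i$ with probability $\pi=1/(1+\varepsilon_1(i-1)-L)$ and accepts it otherwise. When a test exposes a false flag, it adds $(1-\pi)/\pi$ to $L$.

Call $a_i=\varepsilon_1(i-1)-L$ the *slack* before flag $i$. Then $\pi=1/(1+a_i)$ and $(1-\pi)/\pi=a_i$, so a detection spends exactly the current slack. The *test-reject* rule is symmetric, with budget $\varepsilon_2$ and slack $b_i$.

APT lets the rule with the smaller testing probability act. The other rule advances its clock and keeps its estimate. In terms of slacks, Algorithm 3 of [6] reads as follows.

> **Algorithm 1: Adaptive Probabilistic Testing**
>
> Start with $a_1=b_1=0$. For each flag $i$:
>
> 1. The *default action* is accept if $a_i>b_i$, and reject otherwise.
> 2. Test with probability $\pi_i=1/(1+\max(a_i,b_i))$. Otherwise take the default action.
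> 3. If the default was accept and a test found the flag false, set $a_{i+1}=\varepsilon_1$. Otherwise set $a_{i+1}=a_i+\varepsilon_1$.
> 4. If the default was reject and a test found the flag true, set $b_{i+1}=\varepsilon_2$. Otherwise set $b_{i+1}=b_i+\varepsilon_2$.

Both slacks stay nonnegative. Taking $\varepsilon_2=0$ gives test-accept and taking $\varepsilon_1=0$ gives test-reject, so these rules need no separate treatment.

The intuition is that each error costs one unit of slack on average. APT can therefore do worse than OPT only by leaving slack unspent, and while it holds much slack it hardly tests.

## 3. ANALYSIS

Let $H_i$ be the history of all flags and coin tosses before flag $i$. Let $\alpha_i$ and $\rho_i$ be the probabilities, given $H_i$, that flag $i$ is accepted and rejected without a test. Thus $\alpha_i+\rho_i=1-\pi_i$. The coin for flag $i$ is fresh, so these probabilities do not change if we also condition on $x_i$.

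### 3.1 Adversarial Users

**LEMMA 3.1.** *For every user,*
$$\begin{aligned}
\mathrm E[a_{i+1}-a_i\mid H_i,x_i]&=\varepsilon_1-x_i\alpha_i,\\
\mathrm E[b_{i+1}-b_i\mid H_i,x_i]&=\varepsilon_2-(1-x_i)\rho_i .
\end{aligned}$$

**Proof.** The first slack always gains $\varepsilon_1$. If the default is reject, it loses nothing and $\alpha_i=0$. If the default is accept, it loses $a_i$ with probability $x_i\pi_i$, and $\pi_ia_i=1-\pi_i=\alpha_i$. The second identity is symmetric. ■

**THEOREM 3.2.** *APT meets the budgets against every user.*

**Proof.** Take expectations in Lemma 3.1 and sum over $i$. The expected number of false positives is
$$\sum_{i=1}^N\mathrm E[x_i\alpha_i]=\varepsilon_1N-\mathrm E[a_{N+1}]\le\varepsilon_1N.$$
Likewise, the expected number of false negatives is $\varepsilon_2N-\mathrm E[b_{N+1}]\le\varepsilon_2N$. ■

### 3.2 Standard Users

Fix $0<p<1$ and put
$$c=\frac{\varepsilon_1}{p}+\frac{\varepsilon_2}{q},\qquad \delta=\max(1-c,\,0).$$
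We start with the lower bound noted in [6].

**LEMMA 3.3.** $\mathrm{OPT}\ge\delta N$.

**Proof.** Suppose an algorithm meets the budgets, accepting $A$ flags and rejecting $R$ flags in expectation. Its action on flag $i$ is independent of $x_i$, so $pA\le\varepsilon_1N$ and $qR\le\varepsilon_2N$. Its expected number of tests, $N-A-R$, is therefore at least $(1-c)N$. It is also nonnegative. ■

**THEOREM 3.4.** *If $c>0$, then for every $N\ge1$,*
$$T\le\delta N+\frac{4N}{pq\,\ln(1+cN)}.$$

**Proof.** Let $w_i=1+a_i/p+b_i/q$. We record three facts about this quantity. The update rule gives
$$w_1=1,\qquad 1\le w_{i+1}\le w_i+c. \tag{1}$$
Averaging Lemma 3.1 over $x_i$ gives
$$\mathrm E[w_{i+1}-w_i\mid H_i]=c-\alpha_i-\rho_i=\pi_i-(1-c)\ge\pi_i-\delta. \tag{2}$$
Since $\pi_ia_i\le1$ and $\pi_ib_i\le1$,
$$\pi_i\ln(w_i+c)\le\pi_i(w_i-1+c)\le\frac1p+\frac1q+c=\frac1{pq}+c. \tag{3}$$

Now set
$$M=1+cN,\qquad \Phi(w)=w\ln\frac Mw,\qquad \ell_i=\ln\frac{M}{w_i+c}.$$
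For $i\le N$, (1) gives $0\le\ell_i\le\ln M$, and
$$\Phi(w_{i+1})\ge w_{i+1}\ell_i,\qquad
\Phi(w_i)=w_i\ell_i+w_i\ln\Big(1+\frac c{w_i}\Big)\le w_i\ell_i+c.$$
Subtract these inequalities. Since $\ell_i$ is determined by $H_i$, (2) and (3) yield
$$\begin{aligned}
\mathrm E[\Phi(w_{i+1})-\Phi(w_i)\mid H_i]
&\ge(\pi_i-\delta)\ell_i-c\\
&\ge(\pi_i-\delta)\ln M-\pi_i\ln(w_i+c)-c\\
&\ge(\pi_i-\delta)\ln M-\frac1{pq}-2c .
\end{aligned}$$

Take expectations and sum over $i\le N$. The left side telescopes to at most $cN$, because $\Phi(w_1)\ge0$ and $\Phi(w_{N+1})\le M-w_{N+1}\le cN$. As $T=\sum_i\mathrm E[\pi_i]$ and $c\le 1/(pq)$, we conclude that
$$(T-\delta N)\ln M\le\Big(3c+\frac1{pq}\Big)N\le\frac{4N}{pq}.\qquad ■$$

**Proof of the Main Theorem.** The first property is Theorem 3.2. For $0<p<1$, the second follows from Lemma 3.3 and Theorem 3.4, except when $c=0$, in which case $T\le N=\mathrm{OPT}$. For $p=0$, the first slack is never reset, so
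$$T\le\sum_{i=1}^N\frac1{1+\varepsilon_1(i-1)}=O(\log N).$$
The case $p=1$ is symmetric. ■

## 4. FUTURE WORK AND CONCLUSIONS

APT is safe against every user, and against a standard user its asymptotic testing rate equals that of the best algorithm that knows $p$. Both facts come from the identity $\pi s=1-\pi$, where $s$ is the slack of the acting rule.

All our bounds are in expectation. We have not revisited the concentration bound that [6] gives for a modified algorithm. High-probability bounds on the number of tests, and users whose error rate changes over time, are natural next targets for the potential used here.

## APPENDIX

## A. THE ONE-SIDED RATES

For test-accept with budget $\varepsilon>0$, Theorem 3.4 of [6] states two bounds on the expected number of tests: $4(1-\varepsilon/p)N+O(1)$ when $p>\varepsilon$, and $O(N^{p/\varepsilon})$ when $p\le\varepsilon$. We recover both, with constants depending on $p$ and $\varepsilon$. The bounds for test-reject follow by symmetry.

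For the first bound, take $\varepsilon_1=\varepsilon$ and $\varepsilon_2=0$. Then $b_i=0$ throughout, so the proof of our Theorem 3.4 works with $w_i=1+a_i/p$, with $c=\varepsilon/p$, and with $1/p$ in place of $1/(pq)$. This includes $p=1$. For $p>\varepsilon$ it gives
$$T\le(1-\varepsilon/p)N+o(N)\le4(1-\varepsilon/p)N+O(1).$$

The second bound needs $p>0$, since at $p=0$ the expected number of tests is a harmonic sum of order $\log N$. We prove it for APT with any $\varepsilon_2$.

**THEOREM A.1.** *If $0<p\le\varepsilon_1$, then $T\le(eN)^{p/\varepsilon_1}/p$.*

**Proof.** For $i\ge2$ write $a_i=\varepsilon_1j_i$, where $j_i$ is an integer between $1$ and $i-1$. Define
$$r_j=\frac p{1+\varepsilon_1j},\qquad g(j)=\prod_{k=1}^{j-1}\frac1{1-r_k}.$$
Then $g$ is increasing and $g(1)=1$. Given $H_i$ with $j_i=j$, the value $j_{i+1}$ is $1$ with probability at most $p\pi_i\le r_j$, and is $j+1$ otherwise. Hence
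$$\mathrm E[g(j_{i+1})\mid H_i]\ge r_j+(1-r_j)g(j+1)=r_j+g(j)\ge p\pi_i+g(j).$$
Summing over $2\le i\le N$ gives $p(T-1)\le g(N)-1$, so $pT\le g(N)$. Finally,
$$g(N)=\prod_{k=1}^{N-1}\Big(1+\frac p{q+\varepsilon_1k}\Big)\le\exp\Big(\frac p{\varepsilon_1}\sum_{k=1}^{N-1}\frac1k\Big)\le(eN)^{p/\varepsilon_1}.\qquad ■$$

## B. A SINGLE SHARED BUDGET

The introduction of [6] speaks of one parameter $\varepsilon$, whereas its APT algorithm and formal theorems use one budget for each kind of error. By Theorem 3.2, any split $\varepsilon_1+\varepsilon_2=\varepsilon$ gives at most $\varepsilon N$ expected errors in total.

One might also wish to compete with $\mathrm{OPT}^*$, the optimum when only the total expected error is limited to $\varepsilon N$. We show that APT cannot do this, so its theorem must be read with two budgets. We then show that a small variant can.

**PROPOSITION B.1.** *Let $0<\varepsilon<1/2$. No fixed $\varepsilon_1,\varepsilon_2$ give APT both at most $\varepsilon N$ expected errors and $O(\mathrm{OPT}^*)+o(N)$ expected tests against every standard user.*

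**Proof.** At $p=\varepsilon$ and at $p=1-\varepsilon$ we have $\mathrm{OPT}^*=0$. By Theorem 3.2 and Lemma 3.3, making $o(N)$ tests requires $c\ge1$ at both values of $p$. Adding the two inequalities gives
$$\varepsilon_1+\varepsilon_2\ge2\varepsilon(1-\varepsilon)>\varepsilon.$$
At $p=1/2$, Theorem 3.4 then shows that the expected number of errors is
$$(N-T)/2\ge\min(\varepsilon_1+\varepsilon_2,\,1/2)\,N-o(N),$$
which exceeds $\varepsilon N$ for large $N$. ■

The variant keeps a single slack $s_i$, with $s_1=0$, and tests with probability $\pi_i=1/(1+s_i)$. Its default is accept if at least half of the flags tested so far were true, and reject otherwise. It sets $s_{i+1}=\varepsilon$ if a test shows that the default was wrong, and $s_{i+1}=s_i+\varepsilon$ otherwise.

**THEOREM B.2.** *For $0<\varepsilon\le1$, the variant makes at most $\varepsilon N$ expected errors against every user, and at most $\mathrm{OPT}^*+o(N)$ expected tests against each standard user.*

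**Proof.** As in Lemma 3.1, the drift of $s_i$ is $\varepsilon$ minus the probability of an error. Summing gives the first claim.

If $p\in\{0,1\}$, the default is right after the first flag, and there are $O(\log N)$ expected tests. Otherwise put
$$m=\min(p,q),\qquad c=\varepsilon/m,\qquad \delta=\max(1-c,0),\qquad w_i=1+s_i/m.$$
Under any algorithm, an untested flag causes an error with probability at least $m$. Hence $\mathrm{OPT}^*\ge\delta N$.

Let $J_i$ indicate that the default at step $i$ has error probability greater than $m$. Then (1) holds, (2) holds with $J_i/m$ subtracted from its lower bound, and (3) holds with $1/m$ in place of $1/(pq)$. Since $0\le\ell_i\le\ln M$, the calculation in Theorem 3.4 bounds the expected number of tests by
$$\delta N+O(N/\log N)+\frac1m\sum_{i=1}^N\mathrm E[J_i].$$

It remains to show that $\mathrm E[J_i]\to0$. If $p=1/2$, then $J_i=0$ always. Otherwise, note that $\pi_i\ge1/i$ on every history and that $\prod_{i>n}(1-1/i)=0$ for every $n$. Thus infinitely many flags are tested almost surely. The decision to test is independent of the current flag, so the tested flags are independent, each false with probability $p$. By the strong law of large numbers, almost surely $J_i=0$ for all large $i$. Bounded convergence finishes the proof. ■
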